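# Minimax Risk Estimation with a Logistic Kernel Machine of Arbitrary Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

Logistic kernel machines are used to relate sets of genetic markers to disease risk. For kernels of finite rank, an estimator based on kernel principal component analysis (PCA) is known to be root-n consistent. For other kernels, existing rates typically require bounded features and are optimal only over classes of marker distributions. We determine the minimax rate, up to universal constants, for every kernel, every marker distribution, every signal strength and every sample size. No condition is placed on the rank, the eigenvalues, the moments of the kernel or the range of the risks. The rate is given by an explicit formula in the eigenvalues of the kernel after a set of small probability has been trimmed from the marker space. It can be polynomially faster than the rate suggested by the untrimmed eigenvalues. A trimmed kernel PCA estimator attains it when the marker distribution is known. A second estimator, with no tuning parameters, attains the expected value of the same formula at the empirical distribution. It follows that finite rank is necessary and sufficient for uniform root-n consistency on the risk scale.

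**Keywords:** Hellinger distance; Kernel machine regression; Kernel PCA; Minimax rate; Rare variants; Risk prediction

## 1. INTRODUCTION

The value of a genetic risk model depends on how accurately it can be estimated from a study of a given size. Kernel machine (KM) regression allows the markers in a gene-set to act jointly and non-linearly, at the price of a feature space that may be very large. Minnier et al. (2015) reduced this space by kernel PCA and fitted a penalized logistic regression to the leading components. Their Theorem 1 shows that the resulting estimator is root-n consistent when the kernel has finite rank. The kernel, the marker distribution and the effect are held fixed as the sample grows. The result therefore does not cover kernels of infinite rank, and it does not describe how accuracy depends on rare genotypes or large effects.

Several lines of work address parts of this question. Self-concordance gives fast rates for kernel logistic regression (Bach 2010; Marteau-Ferey et al. 2019; Beugnot et al. 2021; Mourtada and Gaïffas 2022), and Kalogridis (2026) treats general losses under an embedding condition. These results assume a bounded kernel, and where they are optimal, it is over classes of distributions. Baraud and Chen (2020) assume nothing about the covariates and obtain squared Hellinger error of order $d\log(en/d)/n$ for models of finite dimension $d\le n$. Chardon et al. (2026) show that the same logarithm is unavoidable for the likelihood ratio statistic. Entropy methods determine rates for general classes up to logarithmic factors (Bilodeau et al. 2023).

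Rates that are sharp for each individual design are known for linear models with Gaussian noise (Donoho et al. 1990; Pathak et al. 2024). A related result holds for large margin classification with independent sub-Gaussian features (Sabato et al. 2013). To our knowledge, no such result is available for the logistic KM model. Comparison with a linear model loses a factor exponential in the size of the logit. As we show, it can also give the wrong power of $n$.

In this paper we find the minimax rate of the logistic KM model for each kernel, marker distribution and signal strength, with matching upper and lower bounds. Section 2 sets up the model. Section 3 gives the rate and an estimator that attains it, and Section 4 treats an unknown marker distribution and signal strength. Examples follow in Section 5, and limitations are discussed in Section 6. Formal statements and proofs are in the appendices.

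## 2. LOGISTIC KERNEL MACHINE MODEL

Let $Y\in\{0,1\}$ be the disease status and let $Z$, with distribution $P$, be the markers in a gene-set. We observe $n\ge6$ independent copies of $(Y,Z)$. Let $k$ be a measurable positive definite kernel with a separable reproducing kernel Hilbert space $\mathcal H_k$, whose norm is $\|\cdot\|_k$. With $g(u)=1/(1+e^{-u})$, the model is

$$p(z):=\Pr(Y=1\mid Z=z)=g\{f(z)\},\qquad f\in\mathcal F(R)=\{a+h:\ a\in\mathbb R,\ \|h\|_k\le R\}.\tag{1}$$

The *rank* of $k$ is the dimension of $\mathcal H_k$ modulo $P$-null functions, and may be infinite. Under the naive Bayes assumption of Minnier et al. (2015), the joint model for several gene-sets is again of the form (1), with $k$ the sum of their kernels.

We write $\|\cdot\|$ for the norm of $L_2(P)$. A large logit has almost no influence on the data, so we measure error on the risk scale. The squared Hellinger distance between two risk functions is

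$$H^2(p,p')=\int\eta\{p(z),p'(z)\}\,dP(z),\qquad \eta(p,p')=1-\sqrt{pp'}-\sqrt{(1-p)(1-p')}.$$

It satisfies $\|p-p'\|^2\le4H^2(p,p')$. We prove upper bounds for $H^2$ and lower bounds for $\|p-p'\|^2$, so both apply to either loss. Throughout, $c$ and $C$ are positive universal constants whose values may change.

## 3. TRIMMED KERNEL PCA ESTIMATION

### 3.1 The Minimax Rate

For a measurable set $A$ on which $k(z,z)$ is bounded, let $\lambda_1(A)\ge\lambda_2(A)\ge\cdots$ be the eigenvalues, padded with zeros, of the operator

$$\Sigma_A=\int_Ak(\cdot,z)\otimes k(\cdot,z)\,dP(z)$$

on $\mathcal H_k$. Taking the infimum over all such sets, define

$$\varepsilon_n(P,R)=\inf_{A}\ \inf_{j\ge1}\Big\{P(A^c)+\frac jn+R^2\lambda_j(A)\Big\}.\tag{2}$$

The three terms are the costs of giving up on subjects outside $A$, of estimating an intercept and $j-1$ coefficients, and of discarding the remaining components. Our main result, Theorem 1 in Appendix A.2, implies that

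$$c\,\varepsilon_n(P,R)\ \le\ \inf_{\hat p}\sup_{f\in\mathcal F(R)}E\,H^2\{\hat p,g(f)\}\ \le\ C\,\varepsilon_n(P,R)\tag{3}$$

for all $k$, $P$, $R$ and $n$. At confidence level $1-\delta$, the optimal error is of order $\varepsilon_n(P,R)+\log(1/\delta)/n$.

To attain (3), choose $A$ and $j$ for which the expression in (2) is at most $2\varepsilon_n(P,R)$. Let $V$ be spanned by the constant function and the leading $j-1$ eigenfunctions of $\Sigma_A$. The *trimmed kernel PCA estimator* is the fit in $V$ described next.

### 3.2 Fitting the Retained Components

Let $V$ be a finite dimensional space of functions, equipped with any Euclidean norm. Split the data into six parts of size $m=\lfloor n/6\rfloor$, the last two of which are reserved for Section 4. Put $\psi(u)=\tanh(u/2)$.

First, on each of parts 1 to 3, find $\tilde f\in V$ that minimizes

$$\Xi(f)=\sup_{u\in V}\sum_{i=1}^m\Big([Y_i-g\{f(Z_i)\}]\,\psi\{u(Z_i)\}-\tfrac12g'\{f(Z_i)\}\,\psi\{u(Z_i)\}^2\Big)\tag{4}$$

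to within 1. This criterion is a score version of ρ-estimation (Baraud et al. 2017).

Second, let $f_{\rm med}$ be the pointwise median of the three fits. This step is modeled on the majority-of-three classifier (Aden-Ali et al. 2024; Rawal and Zhivotovskiy 2026). Høgsgaard et al. (2026) use medians of three interpolators in noiseless regression.

Third, return to $V$ by sampling and discarding (Campi and Garatti 2011). For each subject in part 4, draw an independent $U_i$ uniformly from $(0,1)$ and form the constraint

$$\eta\big(g\{f(Z_i)\},\,g\{f_{\rm med}(Z_i)\}\big)\le U_i,\tag{5}$$

which confines $f(Z_i)$ to a closed interval. Take a largest set of these constraints that can be met simultaneously in $V$. The fit $\hat f_V$ is the element of smallest norm that meets them.

## 4. ADAPTIVE KERNEL PCA ESTIMATION

### 4.1 Selecting the Number of Components

When $P$ and $R$ are unknown, apply ordinary kernel PCA to part 5. For $j=1,\dots,m+1$, let $V_j$ be spanned by the constant function and the leading $j-1$ eigenfunctions of $\sum_ik(\cdot,Z_i)\otimes k(\cdot,Z_i)$, omitting any with eigenvalue zero. These are the Nyström features used by Minnier et al. (2015). Write $\hat f_j=\hat f_{V_j}$ and $\hat p_j=g(\hat f_j)$. On part 6, compute

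$$T_{jl}=\sum_{i=1}^m\Big\{Y_i-\frac{\hat p_j(Z_i)+\hat p_l(Z_i)}2\Big\}\,\psi\{\hat f_l(Z_i)-\hat f_j(Z_i)\}.$$

Following the principle of selection by tests (Birgé 2006), the *adaptive estimator* is $\hat f=\hat f_{\hat\jmath}$, where

$$\hat\jmath=\arg\min_j\ \max_l\,\{T_{jl}+100(j-l)\}.\tag{6}$$

It has the form $\hat a+\hat h$ with $\hat h\in\mathcal H_k$. It needs neither a ridge parameter nor a threshold on the proportion of variance explained.

### 4.2 Accuracy

Let $P_n$ be the empirical distribution of the markers, and let $l_1\ge l_2\ge\cdots$ be the eigenvalues of the Gram matrix $n^{-1}[k(Z_i,Z_{i'})]$, padded with zeros. Under $P_n$, trimming a subject saves no more than adding a component, so that

$$\varepsilon_n(P_n,R)=\min_{j\ge1}\{j/n+R^2l_j\}.\tag{7}$$

Theorem 2 in Appendix A.3 shows that under (1) the adaptive estimator has expected squared Hellinger error at most $C\,E\varepsilon_n(P_n,\|h\|_k)$. The theorem also allows the model to be misspecified. If $k(z,z)\le\kappa^2$, then

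$$E\,\varepsilon_n(P_n,R)\le2\,\varepsilon_n(P,R)+8\kappa^2R^2\log(2n)/n.\tag{8}$$

Some price for not knowing $P$ is unavoidable: by Proposition 2, no estimator attains (3) for all $P$ at once.

## 5. EXAMPLES

### 5.1 Finite Rank

If $k$ has rank $r$, then (2) and (7) are at most $(r+1)/n$ for every $R$. Corollary 1 deduces the conclusion of Theorem 1 of Minnier et al. (2015) for the adaptive estimator. It also shows that a uniform root-n rate is impossible for every kernel of infinite rank.

### 5.2 Bounded Kernels with Large Effects

Suppose that $k(z,z)\le\kappa^2$. Let $\lambda_j$ be the untrimmed eigenvalues and put $\varepsilon_n^0=\min_j(j/n+R^2\lambda_j)$. The trace of $\Sigma_{A^c}$ is at most $\kappa^2P(A^c)$, so Weyl's inequality gives $\lambda_{j+i-1}\le\lambda_j(A)+\kappa^2P(A^c)/i$. Taking $i=\lceil\kappa^2R^2\rceil$ yields

$$\varepsilon_n^0-\kappa^2R^2/n\le\varepsilon_n(P,R)\le\varepsilon_n^0 .$$

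For instance, let $\kappa=1$ and $\lambda_j\asymp j^{-\alpha}$ with $\alpha>1$. The minimax rate is then $R^{2/(\alpha+1)}n^{-\alpha/(\alpha+1)}$ whenever $R\ge1$ and $R^{2\alpha}/n$ is small enough. There is no exponential dependence on $R$, although the logits may grow polynomially in $n$. By (8), the adaptive estimator attains this rate when $R^{2\alpha}\le n/(\log n)^{\alpha+1}$.

### 5.3 Weighted Rare Variants

Let $Z\in\{1,2,\dots\}$ index haplotypes with frequencies $\pi_i\asymp i^{-\beta}$, where $\beta>1$. Let $k(i,i')=\pi_i^{-1}i^{-\alpha}\,1(i=i')$ with $\alpha>1$. This kernel has eigenvalues $i^{-\alpha}$ and gives more weight to rare haplotypes when $\beta>\alpha$. Take $R=1$.

If $A$ contains at least $j$ of the first $2j$ haplotypes, then $\lambda_j(A)\ge(2j)^{-\alpha}$. Otherwise $P(A^c)\gtrsim j^{1-\beta}$. These orders are attained by a very long initial segment and by $A=\{1,\dots,j-1\}$, respectively. Hence

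$$\varepsilon_n(P,1)\asymp n^{-\gamma/(\gamma+1)},\qquad\gamma=\max(\alpha,\beta-1).$$

For $\beta>\alpha+1$ this is polynomially faster than the classical rate $n^{-\alpha/(\alpha+1)}$. The untrimmed eigenvalues therefore do not determine the minimax rate.

## 6. DISCUSSION

A binary outcome carries a bounded amount of information, and a predicted risk can be wrong by only a bounded amount. Both facts limit the role of subjects with extreme feature vectors. The bounds in (3) show that trimming accounts for this effect completely, up to constants.

The results have several limitations. Our estimators are not the penalized likelihood estimator of Minnier et al. (2015). The problems in Section 3.2 are not convex, we claim no efficient algorithm for them, and the constants are large. We bound the Hellinger loss, which is weaker than the excess logistic loss studied in the work on self-concordance. Finally, (8) and Proposition 2 bound the cost of an unknown marker distribution but do not determine it exactly.

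## A. APPENDIX A: THEORETICAL JUSTIFICATION

### A.1 Preliminaries

All selections and tie-breaking rules are fixed and measurable. For $p,p'\in[0,1]$, put $w=p(1-p)$, $w'=p'(1-p')$ and

$$s=p(1-p')+p'(1-p)=w+w'+(p-p')^2\le1,\qquad\chi(p,p')=(p-p')^2/s,$$

with $0/0=0$. We use three elementary facts:

$$\eta\le\chi\le4\eta,\qquad(p-p')^2\le\chi\le1;\tag{A.1}$$

$$s\le2w'+|p-p'|,\qquad s\le4w'+\chi;\tag{A.2}$$

and, when $p=g(u)$ and $p'=g(u')$,

$$\chi=(p-p')\,\psi(u-u')=s\,\psi(u-u')^2\le\psi(u-u')^2\le\min\{1,(u-u')^2\}.\tag{A.3}$$

For (A.1), write $p=\sin^2\phi$ and $p'=\sin^2\phi'$ with angles in $[0,\pi/2]$. Then $\eta=1-\cos(\phi-\phi')$, so $\eta\le\sin^2(\phi-\phi')\le2\eta$. With $b=\sqrt{p(1-p')}$ and $b'=\sqrt{p'(1-p)}$, we have $\chi=\sin^2(\phi-\phi')\,(b+b')^2/(b^2+b'^2)$, and the last ratio lies in $[1,2]$. For (A.2), use $s-2w'=(p-p')(1-2p')$ and $|p-p'|\le(s+\chi)/2$. For (A.3), note that $\psi(u-u')=(p-p')/s$.

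For a random variable $W$ and a number $B\ge1$, we write $W\preceq B$ if $E\exp(W/C)\le e^B$ for a universal $C$. This implies that $W\le C\{B+\log(1/\delta)\}$ with probability at least $1-\delta$. Conversely, it follows from a tail bound $\Pr\{W>C(B+x)\}\le Ce^{-x}$ for all $x\ge0$. By the inequalities of Cauchy–Schwarz and Jensen, the relation is preserved under sums of two variables, positive numerical multiples of $W$ or $B$, and conditional expectations.

The following two results are proved in Appendix B.

**Lemma 1**

Let $L\subset\mathbb R^N$ be a subspace of dimension at most $d$, where $d\ge1$, and let $\zeta_i$ be independent uniform signs. For $\ell\in\{1,2\}$,

$$\sup_{u\in L}\sum_{i=1}^N\Big\{\zeta_i\psi(u_i)^\ell-\frac1{32}\psi(u_i)^2\Big\}\preceq d.$$

**Proposition 1**

Let $(Y,Z)$ have any distribution, with risk function $p$. Let $V$ have dimension at most $d$, where $d\ge1$. For every $\bar f\in V$ and $\delta\in(0,1)$, with probability at least $1-\delta$,

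$$H^2\{p,g(\hat f_V)\}\le C\Big[H^2\{p,g(\bar f)\}+\frac{d+\log(1/\delta)}n\Big].$$

### A.2 The minimax rate

**Theorem 1**

Let $k$, $P$, $R>0$ and $n\ge6$ be arbitrary, and write $\varepsilon_n=\varepsilon_n(P,R)$.

(i) For every $f\in\mathcal F(R)$ and $\delta\in(0,1)$, the trimmed kernel PCA estimator satisfies, with probability at least $1-\delta$,
$$H^2\{g(f),g(\hat f_V)\}\le C\{\varepsilon_n+\log(1/\delta)/n\}.$$

(ii) Let $\hat p$ be any estimator, possibly randomized and depending on $(k,P,R)$. For every $\delta\in[e^{-n},1/16]$, there is an $f\in\mathcal F(R)$ under which, with probability at least $\delta$,
$$\|\hat p-g(f)\|^2\ge c\{\varepsilon_n+\log(1/\delta)/n\}.$$

In particular, (3) holds.

**Proof**—For (i), write $f=a+h$ and let $\bar h$ be the projection of $h$ on the leading $j-1$ eigenfunctions of $\Sigma_A$. By (A.1) and (A.3),

$$H^2\{g(f),g(a+\bar h)\}\le P(A^c)+\int_A(h-\bar h)^2dP\le P(A^c)+R^2\lambda_j(A).$$

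Proposition 1 with $d=j$ gives the claim.

For (ii), we construct from one fixed point both a trimming set and a Gaussian prior. The set bounds $\varepsilon_n$ from above, and the prior bounds the error from below by the same quantity. The reweighting resembles the scatter equations of Maronna (1976) and the change of density of Lewis (1978). The removal of a small set to obtain an operator bound goes back to Nikishin (1970).

*Step 1: reduction to finite dimension.* Choose a set $A_0$ on which $k(z,z)$ is bounded and such that $P(A_0^c)\le1/n$. By separability and dominated convergence, there is a finite dimensional subspace $\mathcal H_0\subset\mathcal H_k$ such that the projection $x(z)$ of $k(\cdot,z)$ on $\mathcal H_0$ satisfies

$$\int_{A_0}\|k(\cdot,z)-x(z)\|_k^2\,dP\le\frac1{nR^2}.\tag{A.4}$$

Identify $\mathcal H_0$ with a Euclidean space, so that $h(z)=h^\top x(z)$ for $h\in\mathcal H_0$. Let $K=10^4$, and let $\mu$ be the restriction of the measure $KnP$ to $A_0$.

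*Step 2: the fixed point.* For a positive semidefinite matrix $\Gamma$, define

$$q(z)=x(z)^\top\Gamma x(z),\quad t=\int\min(1,q)\,d\mu,\quad\Sigma=\int\frac{xx^\top}{\max(1,q)}\,d\mu,\quad\tau=\frac{4(1+t)}{R^2}.$$

Note that $\operatorname{tr}(\Gamma\Sigma)=t$. Let $\vartheta(y)=\min\{1,(y-1)_+\}$, and put $\varphi_\tau(\sigma)=\vartheta(\sigma/\tau)/\sigma$ with $\varphi_\tau(0)=0$. Since $\vartheta(\sigma/\tau)=0$ for $\sigma\le\tau$,

$$0\le\varphi_\tau(\sigma)\le\vartheta(\sigma/\tau)/\tau\le R^2/4.$$

The map $\Gamma\mapsto\varphi_\tau(\Sigma)$ is continuous, because $x$ is bounded on $A_0$. It sends the compact convex set $\{0\le\Gamma\le(R^2/4)I\}$ into itself. By Brouwer's theorem it has a fixed point, which we use from now on. At this point $\Gamma^{1/2}\Sigma\Gamma^{1/2}=\vartheta(\Sigma/\tau)$, and hence

$$\Gamma^{1/2}\Sigma\Gamma^{1/2}\le I,\qquad\operatorname{tr}\vartheta(\Sigma/\tau)=t,\qquad\operatorname{tr}\Gamma\le t/\tau\le R^2/4.\tag{A.5}$$

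*Step 3: the trimming set.* Let $A=A_0\cap\{q\le1\}$ and $j=\lfloor t\rfloor+1$. Then $nP(A^c)\le1+t/K$. By (A.5), at most $t$ eigenvalues of $\Sigma$ are $2\tau$ or larger, so its $j$th eigenvalue is below $2\tau$. Moreover $Kn\int_Axx^\top dP\le\Sigma$. For a unit vector $u\in\mathcal H_k$, (A.4) gives

$$\int_Au^2\,dP\le2\int_A\langle u,x\rangle_k^2\,dP+\frac2{nR^2}.$$

The min-max principle now yields $nR^2\lambda_j(A)\le16(1+t)/K+2$. Adding the three terms in (2), we obtain

$$n\varepsilon_n\le5(1+t).\tag{A.6}$$

*Step 4: the prior is spread out.* Suppose in this step and the next that $t\ge10^4$. Let $\omega$ and $\omega'$ be independent standard Gaussian vectors in $\mathcal H_0$, and put $h_\omega=\Gamma^{1/2}\omega$. By (A.5) and Markov's inequality, $\Pr(\|h_\omega\|_k>R)\le1/4$.

Let $b(z)=\Gamma^{1/2}x(z)/\sqrt{\max\{1,q(z)\}}$. Then $\|b\|_2^2=\min(1,q)$ and $\int bb^\top d\mu\le I$. Define

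$$\rho(z)=\big[\min\{1,\ \omega^\top b(z),\ -\omega'^\top b(z)\}\big]_+,\qquad F(\omega,\omega')=\|\rho\|_{L_2(\mu)}.$$

Where $\rho>0$, we have $h_\omega\ge\rho$ and $h_{\omega'}\le-\rho$. Since $g(\rho)-g(-\rho)=\psi(\rho)\ge0.46\rho$ on $[0,1]$,

$$\|g(h_\omega)-g(h_{\omega'})\|_{L_2(\mu)}\ge0.46\,F.\tag{A.7}$$

The bound $\int bb^\top d\mu\le I$ makes $F$ a 1-Lipschitz function of $(\omega,\omega')$. For each $z$, we have $\rho(z)\ge\|b(z)\|_2$ with probability at least $\Pr\{N(0,1)\ge1\}^2\ge1/40$. Thus $EF^2\ge t/40$. The Gaussian Poincaré inequality gives $\operatorname{var}F\le1$, so $EF\ge\sqrt t/7$. By Gaussian concentration, $\Pr(F\le\sqrt t/14)\le e^{-t/392}$.

Fix any function $p_0$. If $g(h_\omega)$ and $g(h_{\omega'})$ are both within $\sqrt t/70$ of $p_0$ in $L_2(\mu)$, then (A.7) forces $F\le\sqrt t/14$. By independence,

$$\Pr\big\{\|g(h_\omega)-p_0\|_{L_2(\mu)}\le\sqrt t/70\big\}\le e^{-t/800}.\tag{A.8}$$

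*Step 5: the data carry little information.* Generate the sample from (1) with $f=h_\omega$. The Kullback–Leibler divergence of Bernoulli$\{g(u)\}$ from Bernoulli$(1/2)$ is at most $\{2g(u)-1\}^2\le\min(1,u^2)$. The mutual information $\mathcal I$ between $\omega$ and the sample therefore satisfies

$$\mathcal I\le nE\min\{1,h_\omega(Z)^2\}\le nE\min\{1,q(Z)\}\le t/K+1.$$

Let $\mathcal G$ be the event $\|\hat p-g(h_\omega)\|_{L_2(\mu)}\le\sqrt t/70$. If $\omega$ and $\hat p$ were independent, $\mathcal G$ would have probability at most $e^{-t/800}$ by (A.8). The data processing inequality, as in Fano's lemma, gives

$$\Pr(\mathcal G)\le\frac{\mathcal I+\log2}{t/800}\le\frac{800}K+\frac{1600}t\le\frac14.$$

So with probability at least $1/2$, $\mathcal G$ fails and $\|h_\omega\|_k\le R$. Consequently there is a fixed $h_\omega\in\mathcal F(R)$ under which, with probability at least $1/2$,

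$$\|\hat p-g(h_\omega)\|^2\ge\frac t{4900Kn}\ge c\,\varepsilon_n,$$

where the last inequality uses (A.6).

*Step 6: the intercept.* Consider the constant risks $1/2\pm v$, where $v^2=\log\{1/(4\delta)\}/(22n)\le1/16$. Both belong to the model, and the divergence between the two sample distributions is at most $22nv^2$. By the Bretagnolle–Huber inequality, any test between them errs under one of the two with probability at least $e^{-22nv^2}/4=\delta$. Under one of them, therefore, with probability at least $\delta$,

$$\|\hat p-p\|^2\ge v^2\ge\log(1/\delta)/(44n).$$

If $t<10^4$, then $\varepsilon_n\le C/n$ by (A.6), and this proves (ii). Otherwise we use the larger of the bounds in Steps 5 and 6.

Finally, (3) follows by integrating (i) over $\delta$ and taking $\delta=1/16$ in (ii). ∎

### A.3 Convergence of the adaptive estimator

**Theorem 2**

Let $k$ be arbitrary and let $(Y,Z)$ have any distribution, with risk function $p$. For every $a\in\mathbb R$, $h\in\mathcal H_k$ and $\delta\in(0,1)$, the adaptive estimator satisfies, with probability at least $1-\delta$,

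$$H^2\{p,g(\hat f)\}\le C\Big[H^2\{p,g(a+h)\}+E\,\varepsilon_n(P_n,\|h\|_k)+\frac{\log(1/\delta)}n\Big].$$

Moreover, (7) holds, and (8) holds when $k(z,z)\le\kappa^2$.

**Proof**—Let $R=\|h\|_k$. Steps 1 and 4 are valid for any $R\ge0$.

*Step 1: the empirical rate.* For a finite list $S$ of marker values, let $\sigma_j(S)$ be the $j$th eigenvalue of $\sum_{z\in S}k(\cdot,z)\otimes k(\cdot,z)$, and put

$$\Delta(S)=\min_{j\ge1}\{j+R^2\sigma_j(S)\}.$$

By Weyl's inequalities, $\Delta$ is monotone, is subadditive under concatenation, and increases by at most 1 when one point is added. The last property gives $\Delta(S)\le\Delta(S\cap A)+\#(S\setminus A)$, which proves (7).

Let $D=nE\varepsilon_n(P_n,R)\ge1$, and let $S$ be a random sample of fixed size at most $n$. The event $\mathcal E=\{\Delta(S)\le2D\}$ has probability at least $1/2$. Let $N(S)$ be the smallest number of coordinates of $S$ that agree with neither of two suitably chosen lists in $\mathcal E$. Theorem 3.1.1 of Talagrand (1995) states that $E2^{N(S)}\le\Pr(\mathcal E)^{-2}$. The three properties of $\Delta$ give $\Delta(S)\le4D+N(S)$, so

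$$\Delta(S)\preceq D.\tag{A.9}$$

*Step 2: approximation by the empirical components.* Let $S=(Z_i)$ be part 5 and let $S'=(Z_i')$ be an independent copy. We claim that

$$\sup_{\|u\|_k\le R}\Big\{m\int\psi(u)^2dP-8\sum_S\psi(u)^2\Big\}\preceq D.\tag{A.10}$$

By Jensen's inequality, we may replace the first term by $\sum_{S'}\psi(u)^2$. Let $j^*$ attain the minimum $\Delta^*$ for the pooled list, and let $V^*$ be spanned by its leading $j^*-1$ eigenfunctions. If $v$ is the projection of $u$ on $V^*$, the sum of $(u-v)^2$ over the pooled list is at most $\Delta^*$. Since $\psi$ is $1/2$-Lipschitz,

$$\sum_{S'}\psi(u)^2-8\sum_S\psi(u)^2\le2\Big\{\sum_{S'}\psi(v)^2-2\sum_S\psi(v)^2\Big\}+2\Delta^*.$$

Swapping $Z_i$ with $Z_i'$ according to independent signs $\zeta_i$ changes neither the joint distribution nor $(V^*,\Delta^*)$. With $y_i=\psi\{v(Z_i)\}$ and $y_i'=\psi\{v(Z_i')\}$, the swaps turn the expression in braces into

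$$\tfrac32\sum_i\big(\zeta_iy_i'^2-\tfrac13y_i'^2\big)+\tfrac32\sum_i\big(-\zeta_iy_i^2-\tfrac13y_i^2\big).$$

Let $W$ be its supremum over $v\in V^*$. Lemma 1 and Jensen's inequality give $E_\zeta\exp\{W/(CC')\}\le\exp(\Delta^*/C')$ for every $C'\ge1$. Taking $C'$ large and using (A.9) for the pooled list proves (A.10).

Now let $o\le m+1$ attain the minimum in $\Delta(S)$, and let $\bar h$ be the projection of $h$ on the components in $V_o$. Then $\|h-\bar h\|_k\le R$ and $o+\sum_S\psi(h-\bar h)^2\le\Delta(S)$. By (A.1), (A.3), (A.9) and (A.10),

$$o+mH^2\{g(a+h),g(a+\bar h)\}\preceq D.$$

Apply Proposition 1 conditionally on part 5. With probability at least $1-2\delta$,

$$o+mH^2(p,\hat p_o)\le C\big[mH^2\{p,g(a+h)\}+D+\log(1/\delta)\big].\tag{A.11}$$

*Step 3: selection.* Condition on parts 1 to 5. At a given $z$, write $y=\psi(\hat f_o-\hat f_j)$, $\chi_j=\chi(\hat p_j,\hat p_o)$ and $\chi_*=\chi(p,\hat p_o)$. By (A.3), a summand of $T_{jo}$ is $X=(Y-\hat p_o)y+\chi_j/2$, and $|X|\le1$.

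By (A.2) and (A.3), $s(p,\hat p_o)\,y^2\le4\chi_j+\chi_*$. Hence

$$|p-\hat p_o|\,|y|\le\{\chi_*(4\chi_j+\chi_*)\}^{1/2}\le\chi_j/4+5\chi_*.$$

Also $E\{(Y-\hat p_o)^2\mid Z\}\le s(p,\hat p_o)$. It follows that

$$E(X\mid Z)\ge\chi_j/4-5\chi_*,\qquad E(X^2\mid Z)\le9\chi_j+2\chi_*.$$

Let bars denote integrals with respect to $P$. Since $e^{-x}\le1-x+x^2$ for $|x|\le1$,

$$E\exp(-T_{jo}/100)\le\exp(-m\bar\chi_j/1000+m\bar\chi_*).$$

Put $B=100\{m\bar\chi_*+o+\log(1/\delta)\}$. Apply Markov's inequality at level $\delta e^{-j}$ and take a union bound. With probability at least $1-\delta$,

$$T_{jo}+100(j-o)\ge m\bar\chi_j/10-B\quad\text{for all }j.$$

The array in (6) is antisymmetric, so on this event its maximum in row $o$ is at most $B$. The same then holds in row $\hat\jmath$, and so $m\bar\chi_{\hat\jmath}\le20B$. Combining this with (A.1), (A.11) and the triangle inequality for $H$, and replacing $\delta$ by $\delta/3$, proves the error bound.

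*Step 4: proof of (8).* Fix $A$ and $j$. Let $x_i$ be $1(Z_i\in A)$ times the component of $k(\cdot,Z_i)$ orthogonal to the leading $j-1$ eigenfunctions of $\Sigma_A$. Put $M=E\|\sum_{i\le n}x_i\otimes x_i\|_{\rm op}$. By the min-max principle,

$$nE\varepsilon_n(P_n,R)\le nP(A^c)+j+R^2M.$$

For symmetric matrices $B_i$ of order at most $n$, we have $E\|\sum\zeta_iB_i\|_{\rm op}\le\{2\log(2n)\|\sum B_i^2\|_{\rm op}\}^{1/2}$ (Tropp 2015, Theorem 4.1.1). Applying this in the span of the $x_i$ after symmetrization gives

$$M\le n\lambda_j(A)+2\kappa\{2M\log(2n)\}^{1/2}.$$

Thus $M\le2n\lambda_j(A)+8\kappa^2\log(2n)$, and (8) follows. ∎

### A.4 Root-n consistency and the limits of adaptation

**Corollary 1**

Assume model (1).

(i) If $k$ has finite rank $r$, the adaptive estimator satisfies $H^2\{g(f),g(\hat f)\}\le C\{r+1+\log(1/\delta)\}/n$ with probability at least $1-\delta$. If also $Ek(Z,Z)<\infty$, then $\|\hat f-f\|=O_p(n^{-1/2})$ for each fixed distribution. The same holds for $\|\hat h-h\|$ whenever $h$ is identifiable, that is, when no element of $\mathcal H_k$ equals 1 almost everywhere.

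(ii) If $k$ has infinite rank, then $n\varepsilon_n(P,R)\to\infty$ for every $R>0$. Hence no estimator is root-n consistent uniformly over $\mathcal F(R)$, on either the risk or the logit scale.

**Proof**—In (i), $l_{r+1}=0$ almost surely, so the first claim follows from Theorem 2. The functional $J(u)=\int g'(f)\psi(u)^2dP$ is continuous and positive on the unit sphere of the finite dimensional space $\mathbb R+\mathcal H_k\subset L_2(P)$. Let $J_0>0$ be its minimum there. Since $|\psi(tu)|\ge\min(1,t)|\psi(u)|$ for $t\ge0$, (A.1) and (A.3) give

$$J_0\min(1,\|\hat f-f\|^2)\le J(\hat f-f)\le4H^2\{g(f),g(\hat f)\}=O_p(1/n).$$

When $h$ is identifiable, it is a linear function of $f$ on this space, which gives the last claim.

For (ii), fix an integer $N$. Choose a set $A_0$, with $k(z,z)\le\kappa_0^2$ on it, such that $\lambda_N(A_0)>0$. For every $A$, we have $\lambda_N(A)\ge\lambda_N(A_0)-\kappa_0^2P(A^c)$. If $n\varepsilon_n<N$, then some $A$ satisfies $P(A^c)<N/n$ and $\lambda_N(A)<N/(nR^2)$. This is impossible for large $n$. The conclusion follows from Theorem 1(ii), since $g$ is Lipschitz. ∎

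**Proposition 2**

For every $n$, there are a kernel and a finite family $(P_\theta,h_\theta)$ with $\|h_\theta\|_k=1$ and $\varepsilon_n(P_\theta,1)\le3/n$, such that every estimator not depending on $\theta$ satisfies

$$\max_\theta E_\theta\|\hat p-g(h_\theta)\|_{L_2(P_\theta)}^2\ge1/100.$$

**Proof**—Use the linear kernel on $\mathbb R^N$, and let $\theta$ be uniform on $\{\pm N^{-1/2}\}^N$. Put $h_\theta(z)=\theta^\top z$ and $Z=\zeta\theta+\sigma G$, where $\zeta$ is a uniform sign, $G$ is standard Gaussian and $\sigma=1/(100n)$. The second eigenvalue is $\sigma^2$, so $\varepsilon_n\le3/n$.

Consider $n+1$ subjects, the last being a test subject. Since $E|g(\theta^\top Z)-g(\zeta)|\le\sigma/4$, we can replace the training outcomes by Bernoulli$\{g(\zeta_i)\}$ variables at a cost of at most $1/400$ in total variation. Given the signs, the markers have $\chi^2$ divergence from independent $N(0,\sigma^2I)$ vectors equal to

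$$E\exp\{(n+1)\theta^\top\theta'/\sigma^2\}-1\le\exp\{(n+1)^2/(2\sigma^4N)\}-1,$$

where $\theta'$ is an independent copy of $\theta$. For large $N$, the joint distribution of $\zeta_{n+1}$ and $\hat p(Z_{n+1})$ is thus within $0.01$, in total variation, of one under which they are independent. Hence $|\hat p(Z_{n+1})-g(\zeta_{n+1})|\ge g(1)-1/2\ge0.23$ with probability at least $0.49$. It follows that $E|\hat p(Z_{n+1})-g(\theta^\top Z_{n+1})|\ge0.1$, and Jensen's inequality completes the proof. ∎

## B. APPENDIX B: ESTIMATION IN A FIXED SUBSPACE

We use one standard fact repeatedly. If $f$ ranges over a space of dimension $d$ and $b$ is a fixed function with values in $[-\infty,\infty]$, the sets $\{f>b\}$ have VC dimension at most $d$. By Sauer's lemma, they have at most $\{e(1+N/d)\}^d$ traces on $N$ points.

### B.1 Proof of Lemma 1

The supremum is an offset Rademacher process in the sense of Liang et al. (2015). For $t\ge d$, let

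$$\mathcal T(t)=\Big\{\psi(u):u\in L,\ \sum_i\min(1,u_i^2)\le t\Big\},$$

where $\psi$ acts coordinatewise. We first show that, for $\beta\in(0,1]$, any $\beta\sqrt t$-separated subset of $\mathcal T(t)$ has size

$$J\le\{Ct/(\beta d)\}^{Cd}.\tag{B.1}$$

The bound does not involve $N$. Its proof is a Gaussian version of the random subset proof of the set-pair inequality of Bollobás (1965).

*Step 1: a dominating measure.* Write $u_i=x_i^\top\theta$ with $x_i,\theta\in\mathbb R^d$, and take parameters $\theta_1,\dots,\theta_J$ for a finite separated set. Choose $\gamma>0$ such that $\gamma\|\theta_j\|_2^2\le1$ for all $j$. For $S\subset\{1,\dots,N\}$, put $M_S=\gamma I+\sum_{i\in S}x_ix_i^\top$. By the Cauchy–Binet formula,

$$\det M_S=\sum_{B\subset S,\ |B|\le d}c_B,$$

with coefficients $c_B\ge0$ that do not depend on $S$. Let $S$ contain each index independently with probability $q=d/(2t)\le1/2$. Let $\Pi$ be the resulting mixture of the distributions $N(0,M_S^{-1})$.

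Fix $\theta$ among the $\theta_j$. Put $O=\{i:|u_i|\le1\}$ and $\nu_\theta=N\{\theta,(2M_O)^{-1}\}$. For $S\subset O$ and $\xi\in\mathbb R^d$,

$$\tfrac12\xi^\top M_S\xi\le1+\sum_{i\in S}u_i^2+(\xi-\theta)^\top M_O(\xi-\theta).$$

Also, $\det M_S/\det M_O\le1$, so this ratio is at most its square root. Comparing densities gives

$$\frac{d\Pi}{d\nu_\theta}\ge\frac{2^{-d/2}}e\sum_{B\subset O,\ |B|\le d}\frac{c_B}{\det M_O}\,E\Big\{1(B\subset S\subset O)\prod_{i\in S}e^{-u_i^2}\Big\}.$$

Each expectation is at least

$$(q/e)^d\prod_i\{1-q\min(1,u_i^2)\}\ge(q/e)^de^{-2qt}.$$

The weights $c_B/\det M_O$ sum to 1. Hence $\Pi\ge\{d/(60t)\}^d\,\nu_\theta$.

*Step 2: a common envelope.* Put $\alpha=\beta^2/64$ and $v_i=x_i^\top\xi$. Let $\mathcal E_\theta$ be the set of $\xi$ such that

$$\sum_{i\in O}(v_i-u_i)^2\le2d,\qquad\sum_i\min(1,u_i^2)\,1(|v_i|<\alpha|u_i|)\le4\alpha t.$$

Under $\nu_\theta$, the first sum has mean at most $d/2$. A normal density is at most $1/(y\sqrt{2\pi e})$ at distance $y$ from its mean. Therefore $\nu_\theta(|v_i|<\alpha|u_i|)\le4\alpha/\sqrt{2\pi e}\le\alpha$, and the second sum has mean at most $\alpha t$. By Markov's inequality, $\nu_\theta(\mathcal E_\theta)\ge1/2$.

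By Step 1 and averaging over $\Pi$, some $\xi$ lies in at least $(J/2)\{d/(60t)\}^d$ of the sets $\mathcal E_{\theta_j}$. Fix this $\xi$, keep only those $\theta_j$, and put $F_i=\min(1,|v_i|/\alpha)$. The first condition in $\mathcal E_\theta$ gives

$$\|F\|_2^2\le|O^c|+\alpha^{-2}\Big(2\sum_{i\in O}u_i^2+4d\Big)\le6t/\alpha^2.$$

Clip $\psi(u_i)$ to $[-F_i,F_i]$. This changes only coordinates with $|v_i|<\alpha|u_i|$. By the second condition, each retained vector moves by at most $\beta\sqrt t/4$, so the clipped vectors are $\beta\sqrt t/2$-separated.

Each clipped coordinate is a fixed continuous nondecreasing function of $x_i^\top\theta$. The clipped vectors therefore lie in a class with envelope $F$ whose subgraphs have VC dimension at most $d$. For $y\in(0,1)$, such a class is covered by $(C/y)^{Cd}$ balls of radius $y\|F\|_2$ (van der Vaart and Wellner 1996, Theorem 2.6.7). Taking $y=c\beta^3$ proves (B.1).

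*Step 3: chaining and peeling.* Since $\psi(u)^2\ge\min(1,u^2)/5$, the vectors with $\|\psi(u)\|_2^2\le t$ lie in $\mathcal T(5t)$. They include 0, and squaring is 2-Lipschitz on $[-1,1]$. Let $W_t$ be the supremum of $\sum_i\zeta_i\psi(u_i)^\ell$ over them. Dudley's entropy inequality in its tail form (Vershynin 2018, Theorem 8.1.6) and (B.1) give

$$\Pr\big\{W_t>C\sqrt{td\log(et/d)}+C\sqrt{tx}\big\}\le2e^{-x}.$$

For a large universal $C_1$ and all $t\ge C_1d$, it follows that $\Pr(W_t>t/64)\le2e^{-t/C_1}$.

Suppose that the supremum in the lemma exceeds $x\ge C_1d$. Take $u$ at which the sum exceeds $x$, and the smallest $t\in\{x,2x,4x,\dots\}$ with $\|\psi(u)\|_2^2\le t$. Then $W_t>t/64$. A union bound shows that this has probability at most $Ce^{-x/C_1}$. ∎

### B.2 Proof of Proposition 1

Put $\bar p=g(\bar f)$ and $B=d+mH^2(p,\bar p)$.

*Step 1: the noise.* Consider one of parts 1 to 3 and condition on its markers. Write $p_i=p(Z_i)$, $w_i=p_i(1-p_i)$ and $y_i=\psi\{u(Z_i)\}$. We claim that

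$$W:=\sup_{u\in V}\sum_i\{(Y_i-p_i)y_i-w_iy_i^2/8\}\preceq d.\tag{B.2}$$

Let $Y'$ be an independent copy of $Y$, let $\xi_i=|Y_i-Y_i'|$, and let $\xi'$ be an independent copy of $\xi$. Since $E\xi_i'=2w_i$, the sum in (B.2) is the conditional expectation, given $Y$, of

$$\sum_i\{(Y_i-Y_i')y_i-\xi_iy_i^2/32\}+\frac1{32}\sum_i(\xi_i-2\xi_i')y_i^2.$$

Given $\xi$, the first sum is the process of Lemma 1 with $\ell=1$, on the coordinates where $\xi_i=1$. For the second, note that

$$\xi_i-2\xi_i'\le\tfrac32(\xi_i-\xi_i')-\tfrac12|\xi_i-\xi_i'|.$$

Apply Lemma 1 with $\ell=2$, conditionally on the set of coordinates where $\xi_i\ne\xi_i'$. Jensen's inequality then gives (B.2).

*Step 2: the error at the sample points.* Use $u=\bar f-\tilde f$ in $\Xi(\tilde f)$ and $-u$ in $\Xi(\bar f)$, and add. By (A.3),

$$\tfrac12\sum_i\chi\big(g\{\tilde f(Z_i)\},\bar p_i\big)\le\Xi(\tilde f)+\Xi(\bar f)\le2\,\Xi(\bar f)+1.$$

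Let $s$ and $\chi$ refer to the pair $(p_i,\bar p_i)$, and let $\bar w_i=\bar p_i(1-\bar p_i)$. For $|y|\le1$, (A.2) gives

$$(p_i-\bar p_i)y-\tfrac12\bar w_iy^2\le\tfrac54\sqrt{s\chi}\,|y|-\tfrac14sy^2\le4\chi-\tfrac18w_iy^2.$$

Hence $\Xi(\bar f)\le W+4\sum_i\chi(p_i,\bar p_i)$. Unconditionally, the last sum has independent terms in $[0,1]$ and mean at most $4B$. We conclude that

$$\sum_i\eta\big(g\{\tilde f(Z_i)\},\bar p_i\big)\preceq B.\tag{B.3}$$

*Step 3: the error on a fixed set.* Let $Q$ be the product of $P$ and the uniform distribution on $(0,1)$. Define

$$G_f=\{(z,y):y<\eta(g\{f(z)\},\bar p(z))\},$$

so that $Q(G_f)=H^2\{g(f),\bar p\}$. Membership in $G_f$ means that $f(z)$ lies above one threshold or below another, both determined by $(z,y)$. The sets $G_f$, $f\in V$, thus have at most $\{e(1+N/d)\}^{2d}$ traces on $N$ points.

Attach independent uniform variables to the markers, to obtain a sample $X_1,\dots,X_m$ from $Q$. For a fixed set $A$, let

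$$W_A=\sup_{f\in V}\big[mQ(G_f\cap A)-2\,\#\{i:X_i\in G_f\cap A\}\big].$$

Introduce an independent second sample and swap the pairs at random. For a fixed trace, each pair contributes $0$, or $-1$, or one of $1$ and $-2$ with equal probability. Since $e^{1/3}+e^{-2/3}\le2$,

$$E\exp(W_A/3)\le E\{e(1+N/d)\}^{2d},\qquad N\sim\text{Binomial}\{2m,Q(A)\}.$$

Put $a=e+mQ(A)/d$. Then $(1+N/d)^{2d}\le a^{2d}e^{2N/a}$ and $Ee^{2N/a}\le e^{8d}$, so $W_A\preceq d\log a$.

Write $G=G_{\tilde f}$. Given the data, $\#\{i:X_i\in G\}$ is a sum of independent Bernoulli variables whose total mean is the left side of (B.3). This count is therefore $\preceq B$, and

$$mQ(G\cap A)\preceq B+d\log\{e+mQ(A)/d\}.\tag{B.4}$$

*Step 4: the median.* This step adapts the moment recursion of Rawal and Zhivotovskiy (2026), with (B.4) in place of consistency on the sample. Let $\mathcal E$ be an event of probability $\pi>0$. Put $\alpha(x)=\Pr(x\in G\mid\mathcal E)$ and $b=B+\log(1/\pi)\ge d$. For $y\in(0,1)$, apply (B.4) to $A=\{\alpha>y\}$. Jensen's inequality gives

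$$y\,mQ(A)\le E\{mQ(G\cap A)\mid\mathcal E\}\le Cb\log\{e+mQ(A)/b\}.$$

Because $\log(e+x)\le C(1+x)^{1/5}$, this implies $Q(\alpha>y)\le C(b/m)y^{-5/4}$. Integrating, we get

$$\int\alpha^{3/2}dQ\le Cb/m.\tag{B.5}$$

Fix an integer $\ell\ge1$. Let $\pi_i=\Pr(x_1,\dots,x_i\in G)$ with $\pi_0=1$, and put

$$b_i=B+2\ell+\log(1/\pi_i),\qquad I_i=\int\pi_i^2\,b_i^{\,\ell-i}\,dQ^i,$$

where the integrand is zero if $\pi_i=0$. For $i<\ell$, take $\mathcal E=\{x_1,\dots,x_i\in G\}$, so that $\pi_{i+1}=\pi_i\alpha(x_{i+1})$. Since $b_i\ge2\ell$,

$$b_{i+1}^{\,\ell-i-1}=\{b_i+\log(1/\alpha)\}^{\ell-i-1}\le b_i^{\,\ell-i-1}\alpha^{-1/2}.$$

Thus (B.5) gives $I_{i+1}\le(C/m)I_i$. For independent copies $G_1$ and $G_2$ of $G$, Fubini's theorem yields

$$E\,Q(G_1\cap G_2)^\ell=I_\ell\le\{C(B+2\ell)/m\}^\ell.$$

Every point of $G_{f_{\rm med}}$ lies in at least two of the three copies of $G$. Markov's inequality with $\ell=\lceil\log(3/\delta)\rceil$ shows that, with probability at least $1-\delta$,

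$$mH^2\{g(f_{\rm med}),\bar p\}\le C\{B+\log(1/\delta)\}.\tag{B.6}$$

*Step 5: the return to $V$.* We use the random sampling argument of Clarkson and Shor (1989). Condition on $f_{\rm med}$. Let $N(f)$ be the number of constraints (5) that $f$ violates. A fixed $f$ violates each of them independently with probability $v(f)=H^2\{g(f),g(f_{\rm med})\}$.

For a feasible set $S$ of constraints, let $f_S$ be the solution of smallest norm. Draw $S$ uniformly from the subsets of $\{1,\dots,m\}$, and put

$$T=1(S\text{ is feasible})\ 2^{-N(f_S)}\{1-v(f_S)/2\}^{-(m-|S|)}.$$

Given $S$ and its constraints, $N(f_S)$ is binomial with parameters $m-|S|$ and $v(f_S)$. Hence $ET\le1$.

By the Karush–Kuhn–Tucker conditions and Carathéodory's theorem for cones, $\hat f_V=f_{S_0}$ for some $S_0$ with $|S_0|\le d$. If $S$ contains $S_0$ and no constraint violated by $\hat f_V$, then $f_S=\hat f_V$. Given the constraints, this event has probability at least $2^{-d-N(\hat f_V)}$, and on it the conditional mean of $m-|S|$ is at least $(m-d)/2$. By Jensen's inequality,

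$$E(T\mid\text{constraints})\ge2^{-d-2N(\hat f_V)}\exp\{v(\hat f_V)(m-d)/4\}.$$

Markov's inequality now gives, with probability at least $1-\delta$,

$$m\,v(\hat f_V)\le4d+6N(\hat f_V)+4\log(1/\delta).$$

By construction, $N(\hat f_V)\le N(\bar f)$. By the Chernoff bound, $N(\bar f)\le2m\,v(\bar f)+\log(1/\delta)$ with probability at least $1-\delta$. Finally, $m\,v(\bar f)$ is bounded in (B.6). The triangle inequality for $H$, with $\delta$ replaced by $\delta/3$ and $m\ge n/12$, completes the proof. ∎
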